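\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gm}{\mathcal{G}^{\mathrm{mon}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\title{Consistency, Banzhaf scores, and dictatorship in social ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A social ranking solution (SRS) derives a ranking of individuals from a ranking of their coalitions. We study SRSs defined for all finite societies, with every coalition ranked exactly once, under an axiom that excludes Simpson's paradox. \emph{Split consistency} requires that a comparison of two individuals which holds both in the presence and in the absence of a third also holds overall. We determine all neutral, split-consistent SRSs. They add up scores, taken in an ordered group, over \textit{ceteris paribus} (CP) comparisons, and the transitive ones rank individuals by Banzhaf-type sums of marginal contributions. We deduce an Arrow-type theorem that has no independence axiom. On strictly monotonic rankings, every neutral, split-consistent SRS that is faithful in two-person societies refines a CP majority with geometric size weights or one of its two limits. If it also has no strict three-cycles, then on these rankings it is dictated either by the singletons or by their complements. With suitable complementary axioms, the same representation characterizes the Banzhaf ranking of simple games, the ordinal Banzhaf index and, under an equi-size weakening of split consistency, the Borda rule.
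\end{abstract}

\section{Introduction}

Players, coauthors and features of a prediction model are often evaluated through the performance of the groups to which they belong. When that performance is known only as a ranking of coalitions, one faces the \emph{social ranking problem} \citep{Moretti2015,MO2017}. Its best-known social ranking solutions (SRSs) are the \textit{ceteris paribus} (CP) majority \citep{Haret2018}, the ordinal Banzhaf index \citep{Khani2019}, and lex-cel with its variants \citep{Bernardi2019,Algaba2021}. Their characterizations typically include an anonymity or independence axiom that prescribes which information about coalitions may be used; see \citet{Aleandri2025} for a comparison.

\citet{SMR2026} recently added a Borda rule to this list. They characterize it in a model where coalitions may be repeated, and they show that it ranks individuals by the Banzhaf value of an associated game. The rule is consistent only in a restricted, ``equi-size'' sense. They propose two topics for further study: the class of scoring rules, and the axiomatic basis of rankings induced by other game-theoretic solutions. Their work also invites two questions. Is it a coincidence that a consistent rule has the Banzhaf form? And could some other transitive rule make use of all the coalitions without any restriction on consistency?

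We address these questions in the classical model, where every coalition is ranked exactly once, and we let the society vary. Any individual $z$ splits a coalitional ranking into the coalitions with $z$ and those without $z$. Each half is a coalitional ranking for the society without $z$. \emph{Split consistency} says that if $x$ is at least as good as $y$ in both halves, then this holds overall, and strictly so if it is strict in one half. It is a sure-thing principle \citep{Savage1954}, and it excludes the paradox of \citet{Simpson1951}. CP majority, the ordinal Banzhaf index, lex-cel, dual lex-cel and the $L^{(1)}$ solution all satisfy it. Our results are as follows.

\begin{enumerate}
\item The neutral, split-consistent rules are exactly the \emph{CP scoring rules}. Those without strict three-cycles are exactly the \emph{Banzhaf-type rules} (Theorem~\ref{thm:rep}). Scores lie in an ordered abelian group, and no continuity or coalitional anonymity is assumed.

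\item Call an SRS faithful if it prefers $x$ to $y$ in the two-person ranking $\{x,y\}\succ\{x\}\succ\{y\}\succ\emptyset$. On strictly monotonic rankings, every neutral, split-consistent, faithful SRS refines the CP majority in which a set of $k$ teammates has weight $t^k$, for some fixed $t\in[0,\infty]$ (Theorem~\ref{thm:majority}).

\item If such an SRS has no strict three-cycles, then $t=0$ or $t=\infty$ (Theorem~\ref{thm:dictator}). On monotonic linear orders, it therefore looks at only $n$ of the $2^n$ coalitions: the singletons, or their complements.

\item With complementary axioms, three ways around this dictatorship lead to three known solutions. Restricting attention to simple games gives the Banzhaf ranking (Theorem~\ref{thm:simple}). Dropping faithfulness gives the ordinal Banzhaf index (Theorem~\ref{thm:obi}). Weakening split consistency to its equi-size form gives the Borda rule (Theorem~\ref{thm:borda}).
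\end{enumerate}

Theorem~\ref{thm:rep} is a counterpart of the characterizations of scoring rules by \citet{Smith1973}, \citet{Young1975} and \citet{Myerson1995}. The use of ordered groups in place of continuity follows \citet{Pivato2013}. Those results concern anonymous profiles that can be added freely. Here two coalitional rankings of a society cannot be added, and a ranking can be split in only one way per individual. The main step is to recover additivity from these few splits (Lemma~\ref{lem:cancel}).

Consistency was brought into social ranking by \citet{SH2024}, who combined it with neutrality, weak coalitional anonymity and a dominance axiom to obtain lex-cel and its dual. Variants are studied by \citet{SAM2026} and, for profiles of rankings, by \citet{Suzuki2026}. These papers allow arbitrary partitions of a family of coalitions, and CP majority fails their consistency axiom \citep[Proposition~1]{SAM2026}. The split according to one individual appears as an illustration in \citet{Suzuki2026}. We use only these splits, and we regard each half as a problem for a smaller society. \citet{MO2017} obtained a dictatorship of one coalition size, using independence of irrelevant coalitions; Theorem~\ref{thm:dictator} has no such hypothesis. Lex-cel is known to simplify on monotonic linear orders \citep{Gourves2025,FM2026}, and Theorem~\ref{thm:dictator} shows that a collapse of this kind is forced by the axioms. Finally, the axiomatizations of the Banzhaf index that we know of \citep[e.g.,][]{DS1979,Lehrer1988,DEH2005} impose identities on numerical power, whereas Theorem~\ref{thm:simple} uses only comparisons.

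Section~\ref{sec:model} sets out the model and the central axioms. Section~\ref{sec:prelim} introduces the scoring rules and the constructions used in the proofs. Section~\ref{sec:main} contains the theorems, Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

\subsection{Basic model}

Let $\N=\{0,1,\dots\}$ and $[l]=\{1,\dots,l\}$. Fix a countably infinite set of individuals. A \emph{society} is a finite set $X$ of at least two individuals. We write $T+x$ for $T\cup\{x\}$.

A \emph{coalitional ranking} on $X$ is a weak order $\succsim$ on $2^X$. It is \emph{monotonic} if $S\subseteq T$ implies $T\succsim S$, and \emph{strictly monotonic} if $S\subsetneq T$ implies $T\succ S$. Every monotonic linear order is strictly monotonic.

\begin{definition}
A \emph{social ranking solution} (SRS) assigns a reflexive and complete relation $R_\succsim$ on $X$ to every coalitional ranking $\succsim$ on every society $X$. An \emph{SRS on the monotonic domain} does so for monotonic rankings only.
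\end{definition}

The asymmetric and symmetric parts of $R$ are denoted by $P$ and $I$. Transitivity is not assumed.

A slightly wider framework covers all our applications. Let $L$ be a nonempty linearly ordered set. A \emph{game} on $X$ is a map $v:2^X\to L$. Let $\G(L)$ be the set of all games on all societies, and let $\Gm(L)$ be the set of those with $v(S)\le v(T)$ whenever $S\subseteq T$. A \emph{domain} is a set of one of these two kinds. A \emph{rule} on a domain assigns a reflexive and complete relation $R_v$ on $X$ to each of its games $v$ on $X$.

An SRS is then the same thing as a rule on $\G(\Q)$ that is \emph{ordinal}, meaning that $R_v$ depends only on the coalitional ranking induced by $v$. Likewise, an SRS on the monotonic domain is an ordinal rule on $\Gm(\Q)$. The elements of $\Gm(\{0,1\})$ are the \emph{simple games}; we include the constant ones.

\subsection{Axioms}

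\begin{definition}
A rule satisfies \emph{neutrality} (NT) if, for every game $v$ on $X$ and every bijection $\sigma:X'\to X$, the game $v'(S)=v(\sigma(S))$ satisfies $xR_{v'}y\Leftrightarrow\sigma(x)R_v\sigma(y)$ for all $x,y\in X'$.
\end{definition}

For $|X|\ge3$ and $z\in X$, define games on $X\setminus\{z\}$ by $v^{-z}(S)=v(S)$ and $v^{+z}(S)=v(S+z)$. They are monotonic if $v$ is, and the rankings they induce depend only on the ranking induced by $v$.

\begin{definition}
A rule satisfies \emph{split consistency} (SCON) if the following holds for every game $v$ and all distinct $x,y,z$ in its society. If $xR_{v^{-z}}y$ and $xR_{v^{+z}}y$, then $xR_vy$; if moreover one of the two premises is strict, then $xP_vy$.
\end{definition}

The \emph{Borda rule}, called $R^{B1}$ by \citet{SMR2026}, gives $k-1$ points to each coalition in the $k$-th worst class and credits these points to every member of the coalition.

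\begin{example}
\label{ex:simpson}
Consider the monotonic linear order
\begin{multline*}
\emptyset\prec2\prec3\prec1\prec12\prec13\prec4\prec24\prec34\prec14\\
\prec23\prec123\prec124\prec134\prec234\prec1234 .
\end{multline*}
Both halves of the split by individual $4$ are the ranking
\[
\emptyset\prec2\prec3\prec1\prec12\prec13\prec23\prec123 .
\]
In each half, individuals $1$ and $2$ have Borda scores $19$ and $18$. In the whole ranking they have $72$ and $74$. Hence the Borda rule violates SCON. So does every SRS satisfying the closeness to unanimity of \citet{SMR2026}, since by their Theorem~1 it agrees with the Borda rule on linear orders of $2^X$.
\end{example}

\begin{definition}
A rule satisfies \emph{triple-acyclicity} (TA) if $xP_vy$, $yP_vz$ and $zP_vx$ never hold together.
\end{definition}

\begin{definition}
An SRS satisfies \emph{faithfulness} (FAITH) if $xP_\succsim y$ whenever $X=\{x,y\}$ and $\{x,y\}\succ\{x\}\succ\{y\}\succ\emptyset$.
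\end{definition}

TA is much weaker than transitivity. FAITH concerns a single ranking, up to renaming.

\section{Preliminary results on scoring rules}
\label{sec:prelim}

\subsection{Two families of scoring rules}

Fix a domain. For a game $v$ on $X$ and distinct $x,y\in X$, a \emph{context} is a set $T\subseteq X\setminus\{x,y\}$. Its \emph{square} is
\[
q_v^{xy}(T)=\bigl(v(T),\,v(T+x),\,v(T+y),\,v(T+x+y)\bigr).
\]
Let $\mathcal S$ be the set of possible squares. It is $L^4$ for $\G(L)$, and it consists of the $(a,b,c,d)$ with $a\le b\le d$ and $a\le c\le d$ for $\Gm(L)$. The \emph{mirror} of $q=(a,b,c,d)$ is $\bar q=(a,c,b,d)$. A square is \emph{symmetric} if $q=\bar q$, and \emph{constant} if its four entries agree. Let $\delta^{xy}_v(T)$ be $1$, $0$ or $-1$ according as $v(T+x)$ is greater than, equal to or less than $v(T+y)$. We omit the superscript $xy$ when the pair is fixed.

A \emph{score group} is a linearly ordered abelian group $G$ together with a strictly increasing homomorphism $\tau:G\to G$. Both $\tau$ and $1+\tau$ preserve signs. The basic example is $G=\mathbb R$ with $\tau$ equal to multiplication by a number $t>0$. Other groups allow lexicographic comparisons.

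\begin{definition}
A rule is a \emph{CP scoring rule} if there are a score group $(G,\tau)$ and a map $w:\mathcal S\to G$ with $w(\bar q)=-w(q)$ such that, for $x\neq y$,
\[
xR_vy\iff D_v(x,y):=\sum_{T\subseteq X\setminus\{x,y\}}\tau^{|T|}w\bigl(q^{xy}_v(T)\bigr)\ge0 .
\]
It is a \emph{Banzhaf-type rule} if there are a score group $(G,\tau)$ and a map $u:L^2\to G$ such that $xR_vy\iff s_v(x)\ge s_v(y)$, where
\[
s_v(x):=\sum_{T\subseteq X\setminus\{x\}}\tau^{|T|}u\bigl(v(T),v(T+x)\bigr).
\]
\end{definition}

Here $u(a,b)$ is the credit for taking a coalition from level $a$ to level $b$. The same $G$, $\tau$ and $w$ (or $u$) must serve all societies.

\begin{proposition}
\label{prop:if}
CP scoring rules satisfy NT and SCON. Banzhaf-type rules satisfy NT and SCON and are transitive.
\end{proposition}

\begin{proof}
NT and transitivity are immediate. Separating the sets $T$ according to whether they contain $z$ gives $D_v=D_{v^{-z}}+\tau D_{v^{+z}}$ and $s_v=s_{v^{-z}}+\tau s_{v^{+z}}$ for individuals other than $z$. Since $\tau$ preserves signs, SCON follows.
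\end{proof}

If $u(a,b)=f(b)-f(a)$, then grouping the terms by context gives
\begin{equation}
\label{eq:diff}
s_v(x)-s_v(y)=(1+\tau)\sum_{T\subseteq X\setminus\{x,y\}}\tau^{|T|}\bigl(f(v(T+x))-f(v(T+y))\bigr).
\end{equation}
For $\tau=\mathrm{id}$, this is the calculation behind Proposition~3 of \citet{SMR2026}.

\begin{example}
\label{ex:rules}
The following SRSs satisfy NT and SCON.
\begin{itemize}
\item CP majority: $G=\Z$, $\tau=\mathrm{id}$ and $w(a,b,c,d)=\sgn(b-c)$.
\item The ordinal Banzhaf index: $G=\Z$, $\tau=\mathrm{id}$ and $u(a,b)=\sgn(b-a)$.
\item Lex-cel: $G$ is free abelian with basis $(e_a)_{a\in\Q}$, $\tau=\mathrm{id}$ and $u(a,b)=e_b-e_a$. An element is positive if its nonzero coefficient of greatest index is positive. For dual lex-cel, it is positive if its nonzero coefficient of least index is negative.
\item $L^{(1)}$: $G$ has basis $(e_{a,k})_{a\in\Q,k\in\N}$, $\tau e_{a,k}=e_{a,k+1}$ and $u(a,b)=e_{b,0}-e_{a,0}$. The sign is that of the nonzero coefficient with greatest $a$ and, for this $a$, least $k$.
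\end{itemize}
\end{example}

\subsection{Tallies and stacks}
\label{sec:stacks}

In this subsection, $R$ satisfies NT and SCON, the individuals $x\ne y$ are fixed, and all societies contain them. Let $\eps(v)$ be $1$, $0$ or $-1$ according as $xP_vy$, $xI_vy$ or $yP_vx$. Let $\bar v$ be the game $v$ with $x$ and $y$ exchanged. For $W\subseteq Z\subseteq X\setminus\{x,y\}$, the game $S\mapsto v(S\cup W)$ on $X\setminus Z$ is the \emph{$Z$-slice} of $v$ at $W$.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] We have $\eps(\bar v)=-\eps(v)$. If a permutation $\rho$ of $X\setminus\{x,y\}$ satisfies $q_v(\rho(T))=\overline{q_v(T)}$ for all contexts $T$, then $\eps(v)=0$.
\item[(b)] If $\eps\ge0$ on all $Z$-slices of $v$, then $\eps(v)$ is the maximum of these values. If $\eps\le0$ on all of them, then $\eps(v)$ is the minimum.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from NT. In its second claim, $\rho$ combined with the transposition of $x$ and $y$ leaves $v$ unchanged. Part (b) follows from SCON by induction on $|Z|$.
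\end{proof}

In particular, $\eps(v)=0$ if all squares of $v$ are symmetric.

Let $M$ be the additive group of finitely supported maps $f:\N\times\mathcal S\to\Z$ with $f(k,\bar q)=-f(k,q)$. Let $\tau:M\to M$ shift $k$ to $k+1$. Let $[q]\in M$ be the indicator of $(0,q)$ minus the indicator of $(0,\bar q)$. Then $[\bar q]=-[q]$, symmetric squares give $0$, and every element of $M$ is a finite sum of terms $\tau^k[q]$. The \emph{tally} of $v$ is
\[
\pi(v):=\sum_{T\subseteq X\setminus\{x,y\}}\tau^{|T|}[q_v(T)]\in M .
\]
Its value at $(k,q)$ is the number of contexts of size $k$ with square $q$, minus the number with square $\bar q$. Clearly $\pi(\bar v)=-\pi(v)$.

We use three constructions, each of which preserves monotonicity. Let $z\notin X$.
\begin{itemize}
\item \emph{Padding} $v$ gives the game $V$ on $X+z$ with $V^{-z}=v$ and $V^{+z}\equiv\max v$.
\item \emph{Raising} $v$ gives the game $V$ on $X+z$ with $V^{+z}=v$ and $V^{-z}\equiv\min v$.
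\item Let $v_0,\dots,v_J$ be games on $X$, and let $\bot$ and $\top$ be the least and greatest values they take. Let $Y=\{p_0,\dots,p_J\}$ consist of new individuals. The \emph{stack} $V=\langle v_0,\dots,v_J\rangle$ is the game on $X\cup Y$ given, for $S\subseteq X$ and $W\subseteq Y$, by
\[
V(S\cup W)=\begin{cases}\bot&\text{if }W=\emptyset,\\ v_j(S)&\text{if }W=\{p_j\},\\ \top&\text{if }|W|\ge2.\end{cases}
\]
\end{itemize}

\begin{lemma}
\label{lem:stack}
Padding preserves $\pi$ and $\eps$. Raising replaces $\pi$ by $\tau\pi$ and preserves $\eps$. A stack $V$ has tally $\tau\sum_j\pi(v_j)$. If all $\eps(v_j)\ge0$, then $\eps(V)=\max_j\eps(v_j)$; if all $\eps(v_j)\le0$, then $\eps(V)=\min_j\eps(v_j)$.
\end{lemma}

\begin{proof}
Slice by the new individuals. The slices are the given games together with constant games. The tallies can be read off, and Lemma~\ref{lem:basic} gives the signs.
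\end{proof}

By padding, any finitely many games can be moved to a common society without changing $\pi$ or $\eps$. We do this tacitly before stacking them.

\begin{lemma}
\label{lem:realize}
For any list $(k_0,q_0),\dots,(k_J,q_J)$ in $\N\times\mathcal S$, with repetitions allowed, there is a game with distinct contexts $T_0,\dots,T_J$ such that $T_j$ has size $k_j+1$ and square $q_j$, and all other squares are constant. In particular, $\tau f$ is a tally for every $f\in M$.
\end{lemma}

\begin{proof}
Regard $q_j$ as a game on $\{x,y\}$, raise it $k_j$ times, and stack the resulting games.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{Characterization}

\begin{theorem}
\label{thm:rep}
Let $L$ be a nonempty linearly ordered set, and let $R$ be a rule on $\G(L)$ or on $\Gm(L)$.
\begin{enumerate}
\item[(i)] $R$ satisfies NT and SCON if and only if it is a CP scoring rule.
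\item[(ii)] $R$ satisfies NT, SCON and TA if and only if it is a Banzhaf-type rule.
\end{enumerate}
\end{theorem}

In particular, TA and transitivity are equivalent under NT and SCON.

The key is the following lemma, in the notation of Section~\ref{sec:stacks}. A game with zero tally need not have any symmetry, so NT does not apply to it directly. We embed it in a larger game and slice that game in two ways. Reading one array by rows and by columns is a familiar device in the theory of simple games \citep{TZ1995}.

\begin{lemma}
\label{lem:cancel}
Let $R$ satisfy NT and SCON. If $\pi(v)=0$, then $\eps(v)=0$.
\end{lemma}

\begin{proof}
Let $Z=X\setminus\{x,y\}$. Since $\pi(v)=0$, the contexts with nonsymmetric squares can be partitioned into pairs $\{T_j,T_j'\}$, $j=1,\dots,J$, with
\[
|T_j|=|T_j'|\quad\text{and}\quad q_v(T_j')=\overline{q_v(T_j)}.
\]
Let $q_\bot$ and $q_\top$ be the constant squares at $\min v$ and $\max v$. Define a game $v_j$ on $X$ by its squares:
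\[
q_{v_j}(T)=\begin{cases}\overline{q_v(T)}&\text{if }T\in\{T_j,T_j'\},\\
q_\bot&\text{if }T\notin\{T_j,T_j'\}\text{ and }|T|\le|T_j|,\\
q_\top&\text{if }|T|>|T_j|.\end{cases}
\]
If $T\subsetneq T'$, then $q_{v_j}(T)=q_\bot$ or $q_{v_j}(T')=q_\top$. Hence $v_j$ is monotonic whenever $v$ is.

Take an involution $\rho$ of $Z$ that exchanges $T_j\setminus T_j'$ with $T_j'\setminus T_j$ and fixes everything else. It exchanges $T_j$ and $T_j'$ and preserves sizes, so Lemma~\ref{lem:basic}(a) gives $\eps(v_j)=0$. Put $v_0=v$ and $V=\langle v_0,\dots,v_J\rangle$. By Lemma~\ref{lem:stack}, $\eps(V)=\eps(v)$.

Now consider the $Z$-slice of $V$ at a set $T\subseteq Z$. It is a game on $\{x,y,p_0,\dots,p_J\}$. Its square at the context $\{p_j\}$ is $q_{v_j}(T)$, and its other squares are constant.

If $q_v(T)$ is symmetric, then all squares of the slice are symmetric. Otherwise $T$ belongs to exactly one pair, say the $j$-th. The only nonsymmetric squares of the slice are then $q_v(T)$ at $\{p_0\}$ and $\overline{q_v(T)}$ at $\{p_j\}$, and Lemma~\ref{lem:basic}(a) applies with the transposition of $p_0$ and $p_j$.

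Thus $\eps=0$ on every $Z$-slice. By Lemma~\ref{lem:basic}(b), $\eps(V)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The ``if'' parts follow from Proposition~\ref{prop:if}. Let $R$ satisfy NT and SCON, and fix $x\ne y$.

\emph{Step 1: $\eps(v)$ depends only on $\pi(v)$.} Suppose that $\pi(v)=\pi(v')$ but $\eps(v)>\eps(v')$. Then $\eps(v)\ge0$ and $\eps(\overline{v'})\ge0$, with at least one inequality strict. By Lemma~\ref{lem:stack}, the stack $\langle v,\overline{v'}\rangle$ has tally $0$ and $\eps=1$. This contradicts Lemma~\ref{lem:cancel}.

\emph{Step 2: proof of (i).} For $f\in M$, put $\eta(f)=\eps(v)$, where $v$ is any game with $\pi(v)=\tau f$. This is well defined by Lemma~\ref{lem:realize} and Step~1. Raising shows that $\eps(v)=\eta(\pi(v))$ for all $v$, and hence that $\eta(\tau f)=\eta(f)$. Exchanging $x$ and $y$ shows that $\eta(-f)=-\eta(f)$.

A stack of two games with tallies $\tau f$ and $\tau f'$ has tally $\tau^2(f+f')$. Lemma~\ref{lem:stack} therefore gives
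\[
\eta(f+f')=\max\{\eta(f),\eta(f')\}\quad\text{whenever }\eta(f),\eta(f')\ge0 .
\]
It follows that $K=\{f\in M\mid\eta(f)=0\}$ is a subgroup, that $\eta$ is constant on its cosets, and that $\eta$ is the sign function of a linear group order on $G=M/K$. The shift $\tau$ induces a strictly increasing homomorphism of $G$.

Put $w(q)=[q]+K$. Then $D_v(x,y)=\pi(v)+K$, which has sign $\eps(v)$. By NT, the same $(G,\tau,w)$ works for every pair of individuals.

\emph{Step 3: if $R$ also satisfies TA, then for all $v$ and all distinct $x,y,z$,}
\begin{equation}
\label{eq:cocycle}
D_v(x,y)+D_v(y,z)+D_v(z,x)=0 .
\end{equation}
Let $\rho$ be the cycle $x\mapsto y\mapsto z\mapsto x$, let $v_j(S)=v(\rho^j(S))$, and let $V=\langle v_0,v_1,v_2\rangle$. The game $V$ is invariant under the permutation that acts as $\rho$ on $X$ and sends $p_j$ to $p_{j-1}$, with indices modulo $3$. By NT, a strict comparison of $x$ and $y$ in $V$ would produce a strict three-cycle. Hence $D_V(x,y)=0$. But $D_V(x,y)$ is the image under $\tau$ of the left-hand side of \eqref{eq:cocycle}, and $\tau$ is injective.

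\emph{Step 4: proof of (ii).} Put
\begin{equation}
\label{eq:u}
u(a,b)=w(a,b,a,b).
\end{equation}
On $\Gm(L)$, only pairs with $a\le b$ occur, and the other values of $u$ are arbitrary. Given $v$ on $X$, take $z\notin X$ and let $v'(S)=v(S\setminus\{z\})$ on $X+z$. For distinct $x,y\in X$,
\[
D_{v'}(x,y)=(1+\tau)D_v(x,y),\qquad D_{v'}(x,z)=s_v(x),\qquad D_{v'}(y,z)=s_v(y).
\]
Applying \eqref{eq:cocycle} to $v'$ gives $(1+\tau)D_v(x,y)=s_v(x)-s_v(y)$. Since $1+\tau$ preserves signs, $R$ is a Banzhaf-type rule.
\end{proof}

From now on we use the representation built in Step~2. In it, every element of $G$ is a finite sum of terms $\tau^kw(q)$.

\subsection{Majority and dictatorship}

We now use the fact that an SRS is ordinal. For $t\in(0,\infty)$, define the \emph{$t$-weighted CP margin} and its two limiting versions by
\begin{gather*}
\mu^t_v(x,y)=\sum_{T\subseteq X\setminus\{x,y\}}t^{|T|}\delta^{xy}_v(T),\\
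\mu^0_v(x,y)=\delta^{xy}_v(\emptyset),\qquad \mu^\infty_v(x,y)=\delta^{xy}_v(X\setminus\{x,y\}).
\end{gather*}
These depend only on the induced ranking. CP majority is the case $t=1$.

\begin{theorem}
\label{thm:majority}
Let $R$ be an SRS, or an SRS on the monotonic domain, that satisfies NT, SCON and FAITH. Then there is $t\in[0,\infty]$ such that, for every strictly monotonic ranking $\succsim$ on every society and all distinct $x,y$,
\[
\mu^t_\succsim(x,y)>0\ \Longrightarrow\ xP_\succsim y .
\]
\end{theorem}

\begin{theorem}
\label{thm:dictator}
Let $R$ be an SRS, or an SRS on the monotonic domain, that satisfies NT, SCON, FAITH and TA. Then one of the following holds.
\begin{enumerate}
\item[(a)] For all strictly monotonic rankings on all societies, $\{x\}\succ\{y\}$ implies $xP_\succsim y$.
\item[(b)] For all strictly monotonic rankings on all societies, $X\setminus\{y\}\succ X\setminus\{x\}$ implies $xP_\succsim y$.
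\end{enumerate}
\end{theorem}

All of these cases occur. For $0<t<\infty$, the SRS defined by $\mu^t\ge0$ is a faithful CP scoring rule. Lex-cel satisfies (b): among the coalitions containing exactly one of $x$ and $y$, the best is then $X\setminus\{y\}$. Similarly, dual lex-cel satisfies (a).

The proofs need two lemmas. For a map $\varphi:\Q\to\Q$ and a square $q$, write $\varphi q$ for the entrywise image. Recall that every increasing bijection between finite subsets of $\Q$ extends to a piecewise linear increasing bijection of $\Q$.

\begin{lemma}
\label{lem:ordinal}
Let $(G,\tau,w)$ represent an ordinal rule on $\G(\Q)$ or $\Gm(\Q)$, and let $\varphi:\Q\to\Q$ be strictly increasing. For any finitely many $n_i\in\Z$, $k_i\in\N$ and $q_i\in\mathcal S$, the sums $\sum_in_i\tau^{k_i}w(q_i)$ and $\sum_in_i\tau^{k_i}w(\varphi q_i)$ have the same sign.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:realize}, some game $v$ has tally $\tau\sum_in_i\tau^{k_i}[q_i]$. Then $\varphi\circ v$ has tally $\tau\sum_in_i\tau^{k_i}[\varphi q_i]$, and it induces the same ranking as $v$.
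\end{proof}

For positive $g,h\in G$, write $g\ll h$ if $ng<h$ for all $n\in\N$. Write $g\asymp h$ if neither $g\ll h$ nor $h\ll g$. The relation $\asymp$ is an equivalence, and $\tau$ preserves both relations.

\begin{lemma}
\label{lem:holder}
Let $e>0$ in a score group, and let $H=\{h\mid |h|\le ne\text{ for some }n\in\N\}$. There is a weakly increasing homomorphism $\lambda:H\to\mathbb R$ with $\lambda(e)=1$. For $g,h\asymp e$, the numbers $\lambda(g)$ and $\lambda(h)$ are positive, and
\begin{equation}
\label{eq:ratio}
\lambda(h)/\lambda(g)=\sup\{m/n\mid m\in\Z,\ n\ge1,\ mg\le nh\}.
\end{equation}
If $\tau e\asymp e$, then $\lambda(\tau h)=t\lambda(h)$ for all $h\asymp e$, where $t=\lambda(\tau e)\in(0,\infty)$.
\end{lemma}

\begin{proof}
The map $\lambda(h)=\sup\{m/n\mid me\le nh\}$ is the standard construction in H\"older's theorem \citep[Chapter~IV]{Fuchs1963}. If $h\asymp e$, then $nh\ge e$ for some $n$, so $\lambda(h)>0$. Formula \eqref{eq:ratio} holds because $mg\le nh$ implies $m\lambda(g)\le n\lambda(h)$, while $m\lambda(g)<n\lambda(h)$ implies $mg<nh$. Finally, $\tau$ preserves signs, so \eqref{eq:ratio} gives $\lambda(\tau h)/\lambda(\tau e)=\lambda(h)/\lambda(e)$.
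\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
Take $(G,\tau,w)$ from Theorem~\ref{thm:rep}. Call a square $(a,b,c,d)$ \emph{regular} if $a<c<b<d$. By FAITH, $w(q)>0$ for all regular $q$. For regular squares, write $q<q'$ if each entry of $q$ is less than the corresponding entry of $q'$. Write $q\lhd q'$ if each entry of $q$ is less than every entry of $q'$.

Let $v$ induce a strictly monotonic ranking, and fix $x\ne y$. If $\delta_v(T)\ne0$, then exactly one of $q_v(T)$ and its mirror is regular; call it $\hat q(T)$. Thus
\begin{equation}
\label{eq:regular}
D_v(x,y)=\sum_{T:\,\delta_v(T)\ne0}\delta_v(T)\,\tau^{|T|}w(\hat q(T)).
\end{equation}
If $T\subsetneq T'$ are two such contexts, then $\hat q(T)<\hat q(T')$. Indeed, all four entries of the square increase strictly, and hence so do the maximum and the minimum of the two middle entries.

Any pair $q\lhd q'$ can be mapped to any other such pair by a strictly increasing map. By Lemma~\ref{lem:ordinal}, one of the following three cases therefore holds for all such pairs at once.

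\emph{Case 1: $\tau w(q')\ll w(q)$ whenever $q\lhd q'$.} For $k\ge1$, insert regular squares to form a chain $q=q_0\lhd q_1\lhd\dots\lhd q_k=q'$. This shows that
\begin{equation}
\label{eq:far}
\tau^kw(q')\ll w(q)\quad\text{for all }k\ge1\text{ and }q\lhd q'.
\end{equation}
We claim that the same conclusion holds when only $q<q'$. Suppose instead that $n\tau^kw(q')\ge w(q)$ for some $n,k\ge1$. Let $\varphi$ send the entries of $q$ to those of $q'$, be affine between consecutive entries, and have slope one beyond the extreme entries. Then $\varphi$ is strictly increasing, and $\varphi(s)-s$ is bounded below by a positive constant. Lemma~\ref{lem:ordinal}, applied to the iterate $\varphi^j$, gives $n\tau^kw(\varphi^{j+1}q)\ge w(\varphi^jq)$ for all $j$. Hence
\[
n^j\tau^{kj}w(\varphi^jq)\ge w(q)\quad\text{for all }j .
\]
For large $j$ we have $q\lhd\varphi^jq$, which contradicts \eqref{eq:far}. This proves the claim.

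Now suppose that $\delta_v(\emptyset)=1$. By the claim, $\tau^{|T|}w(\hat q(T))\ll w(\hat q(\emptyset))$ for each of the finitely many other $T$ in \eqref{eq:regular}. Hence $D_v(x,y)>0$, and the theorem holds with $t=0$.

\emph{Case 2: $w(q)\ll\tau w(q')$ whenever $q\lhd q'$.} Inserting squares gives $w(q)\ll\tau^kw(q')$ for $k\ge1$ and $q\lhd q'$. This extends to $q<q'$. Otherwise $nw(q)\ge\tau^kw(q')$ for some $n,k\ge1$, and the same map $\varphi$ gives $n^jw(q)\ge\tau^{kj}w(\varphi^jq)$, which is impossible for large $j$.

Let $Z=X\setminus\{x,y\}$, and suppose that $\delta_v(Z)=1$. Then $\tau^{|T|}w(\hat q(T))\ll\tau^{|Z|}w(\hat q(Z))$ for every other $T$ in \eqref{eq:regular}. Hence $D_v(x,y)>0$, and the theorem holds with $t=\infty$.

\emph{Case 3: $w(q)\asymp\tau w(q')$ whenever $q\lhd q'$.} For any regular $q_1,q_2$, there is a regular $q'$ with $q_1\lhd q'$ and $q_2\lhd q'$. Hence $w(q_1)\asymp w(q_2)$. Every regular $q'$ has some $q\lhd q'$, so also $\tau w(q')\asymp w(q')$. Thus all the elements $\tau^kw(q)$ with $q$ regular are equivalent.

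Apply Lemma~\ref{lem:holder} with $e=w(q_0)$ for a fixed regular $q_0$. With $q_1,q_2,q'$ as above, Lemma~\ref{lem:ordinal} and \eqref{eq:ratio} give
\[
\lambda(w(q_1))/\lambda(w(q'))=\lambda(w(q_2))/\lambda(w(q')).
\]
So $\lambda(w(q))=1$ for every regular $q$, and $\lambda(\tau^kw(q))=t^k$ with $t\in(0,\infty)$. By \eqref{eq:regular}, $\lambda(D_v(x,y))=\mu^t_v(x,y)$. Since $\lambda$ is weakly increasing, a positive margin implies $D_v(x,y)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dictator}]
Alternatives (a) and (b) are the cases $t=0$ and $t=\infty$ of Theorem~\ref{thm:majority}. We exclude $0<t<\infty$ with a Condorcet cycle. Give $(x,y,z)$ the weight vectors $\omega_0=(3,2,1)$, $\omega_1=(1,3,2)$ and $\omega_2=(2,1,3)$. For $S\subseteq\{x,y,z\}$ and $W\subseteq\{p_0,p_1,p_2\}$, put
\[
v(S\cup W)=10|W|+\begin{cases}\sum_{i\in S}\omega_j(i)&\text{if }W=\{p_j\},\\ |S|&\text{if }|W|\ne1.\end{cases}
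\]
The induced ranking is strictly monotonic, and
\[
\mu^t_v(x,y)=\mu^t_v(y,z)=\mu^t_v(z,x)=t+t^2>0 .
\]
Hence $xP_vy$, $yP_vz$ and $zP_vx$, contrary to TA.
\end{proof}

Removing FAITH gives an analogue of the theorem of \citet{Wilson1972}.

\begin{corollary}
\label{cor:five}
The SRSs satisfying NT, SCON and TA have exactly five restrictions to the monotonic linear orders: the rankings given by (a) and (b) in Theorem~\ref{thm:dictator}, their reverses, and universal indifference.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:ordinal}, $w$ has the same sign on all regular squares. If this sign is zero, then \eqref{eq:regular} gives universal indifference. Otherwise Theorem~\ref{thm:dictator} applies to the SRS or to its reverse. Lex-cel, dual lex-cel, their reverses and the constant SRS realize the five cases.
\end{proof}

\subsection{Relaxing the assumptions}

CP majority shows that the dictatorship disappears without TA. We now consider three relaxations that are compatible with transitivity.

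\paragraph{Simple games.} The \emph{dual} of a simple game is $v^*(S)=1-v(X\setminus S)$. More generally, the dual of a coalitional ranking is defined by $S\succsim^*T\iff X\setminus T\succsim X\setminus S$.

\begin{definition}
A rule on simple games, or an SRS, satisfies \emph{self-duality} (DUAL) if passing to the dual never changes the social ranking. It satisfies the \emph{dummy property} (DUM) if $xP_vy$ for the game on $\{x,y\}$ with $v(S)=1$ when $x\in S$ and $v(S)=0$ otherwise.
\end{definition}

DUAL says that the power to pass and the power to block are ranked alike. For $p\in[0,1]$, the \emph{$p$-binomial semivalue}, a member of the family of \citet{DNW1981}, is
\[
\psi^p_v(x)=\sum_{T\subseteq X\setminus\{x\}}p^{|T|}(1-p)^{|X|-1-|T|}\bigl(v(T+x)-v(T)\bigr),
\]
with $0^0=1$. The Banzhaf index is $\psi^{1/2}$.

\begin{theorem}
\label{thm:simple}
Let $R$ be a rule on simple games.
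\begin{enumerate}
\item[(i)] If $R$ satisfies NT, SCON and DUM, then it is transitive, and there is $p\in[0,1]$ such that $\psi^p_v(x)>\psi^p_v(y)$ always implies $xP_vy$.
\item[(ii)] $R$ satisfies NT, SCON, DUM and DUAL if and only if it is the ranking by the Banzhaf index.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The only nonsymmetric squares are $q^\circ=(0,1,0,1)$ and its mirror. By Theorem~\ref{thm:rep} and DUM,
\[
D_v(x,y)=\sum_T\delta_v(T)\,\tau^{|T|}e,\qquad\text{where }e=w(q^\circ)>0 .
\]
By \eqref{eq:diff}, $R$ is the Banzhaf-type rule with $u(a,b)=(b-a)e$, so it is transitive. With $Z=X\setminus\{x,y\}$ and $m=|Z|$, grouping by context gives
\[
\psi^p_v(x)-\psi^p_v(y)=\sum_{T\subseteq Z}p^{|T|}(1-p)^{m-|T|}\delta_v(T).
\]
If $\tau e\ll e$, then $\delta_v(\emptyset)=1$ implies $D_v(x,y)>0$, so we take $p=0$. If $e\ll\tau e$, then $\delta_v(Z)=1$ implies $D_v(x,y)>0$, so we take $p=1$. Otherwise Lemma~\ref{lem:holder} gives $\lambda(D_v(x,y))=\mu^t_v(x,y)$, and we take $p=t/(1+t)$.

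(ii) Directly from the definition, $\delta_{v^*}(T)=\delta_v(Z\setminus T)$. So the Banzhaf ranking satisfies DUAL. It satisfies DUM, and it satisfies NT and SCON by Proposition~\ref{prop:if}.

Conversely, by Lemma~\ref{lem:realize} some simple game $v$ has tally $(\tau-\tau^2)[q^\circ]$. For this game,
\[
D_v(x,y)=\tau(e-\tau e),\qquad D_{v^*}(x,y)=\tau^{m-2}(\tau e-e).
\]
By DUAL these have the same sign, so $\tau e=e$. Hence, for every simple game, $D_v(x,y)$ has the sign of $\sum_T\delta_v(T)$, which is the sign of $\psi^{1/2}_v(x)-\psi^{1/2}_v(y)$.
\end{proof}

\paragraph{Dropping faithfulness.} For a game $v$ on $X$, let $v^{(m)}$ be obtained by adding $m$ null individuals, so that $v^{(m)}(S)=v(S\cap X)$.

\begin{definition}
An SRS satisfies \emph{continuity} (CONT) if the following holds whenever $xP_vy$ and $r\in\N$: for all sufficiently large $m$, we have $xP_Vy$ for every game $V$ that differs from $v^{(m)}$ on at most $r$ coalitions. It satisfies \emph{reversal} (REV) if reversing the coalitional ranking reverses the social ranking.
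\end{definition}

CONT adapts the continuity axiom of \citet{Young1975}: moving a bounded number of coalitions cannot overturn a comparison that has been replicated often enough.

\begin{theorem}
\label{thm:obi}
An SRS satisfies NT, SCON, TA and CONT if and only if there are $t>0$ and $\alpha,\beta\in\mathbb R$ such that it ranks individuals by
\[
s_\succsim(x)=\alpha\sum_{T:\,T+x\succ T}t^{|T|}-\beta\sum_{T:\,T+x\prec T}t^{|T|}.
\]
Such an SRS also satisfies DUM, DUAL and REV if and only if it is the ordinal Banzhaf index.
\end{theorem}

\begin{proof}
The displayed SRSs are Banzhaf-type rules. Adding $m$ null individuals multiplies the score differences by $(1+t)^m$. Changing $r$ coalitions alters them by $O(\max\{1,t\}^m)$. This gives CONT.

Conversely, take $(G,\tau,w)$ from Theorem~\ref{thm:rep}. If $G=0$, take $\alpha=\beta=0$. Otherwise let $g>0$ and $h\in G$. By Lemma~\ref{lem:realize} and padding, there are games $v,v'$ on one society $X$ with $D_v(x,y)=\tau g$ and $D_{v'}(x,y)=\tau(g-h)$. In $v^{(m)}$, replace the slice at one set $W$ of null individuals by $v'$. This changes at most $2^{|X|}$ coalitions and gives a game $V$ with
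\[
D_V(x,y)=\tau\bigl((1+\tau)^mg-\tau^{|W|}h\bigr).
\]
Taking $|W|=0$ and $|W|=m$, we obtain from CONT that, for large $m$,
\begin{equation}
\label{eq:arch}
(1+\tau)^mg>h\quad\text{and}\quad(1+\tau)^mg>\tau^mh .
\end{equation}
If $g\ll\tau g$, then $(1+\tau)^mg\le\tau^mg+2^m\tau^{m-1}g<2\tau^mg$. This contradicts \eqref{eq:arch} for $h=2g$. So $\tau g\le Cg$ for some $C\in\N$, and \eqref{eq:arch} gives $h<(1+C)^mg$.

Thus all positive elements of $G$ are equivalent. By Lemma~\ref{lem:holder}, we may assume that $G\subseteq\mathbb R$ and that $\tau$ is multiplication by some $t>0$.

Let $q_1$ and $q_2$ be squares whose entries are ordered in the same way. Choose a third such square $q'$ whose entries exceed all of theirs. By Lemma~\ref{lem:ordinal}, the three weights have the same sign. If they are nonzero, the same lemma gives $w(q_1)/w(q')=w(q_2)/w(q')$. In either case $w(q_1)=w(q_2)$. So the function $u$ in \eqref{eq:u} takes a value $\alpha$ when $b>a$, a value $-\beta$ when $b<a$, and $0$ when $b=a$. This proves the first claim.

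DUM gives $\alpha>0$. The proof of Theorem~\ref{thm:simple}(ii), applied to the restriction to simple games, then shows that DUAL gives $t=1$. On $\{x,y,z\}$, consider the two-class ranking whose upper class consists of the coalitions containing exactly one of $x$ and $z$. Both in it and in its reverse, $s(x)=2\alpha-2\beta$ and $s(y)=0$. So REV gives $\alpha=\beta$, and we obtain the ordinal Banzhaf index. That index satisfies DUM, its scores are unchanged by duality, and they change sign under reversal.
\end{proof}

\paragraph{Weakening consistency.} Identify a ranking with $l$ classes with the surjective game $v:2^X\to[l]$ that sends the $k$-th worst class to $k$. An \emph{upgrade} of a coalition $S$ moves it to the next better class; we require that $S$ is neither in the best class nor alone in its class. The following axioms are the counterparts, in our model, of those of \citet{SMR2026}.

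\begin{definition}
An SRS satisfies
\begin{itemize}
\item \emph{equi-size split consistency} (ESCON) if the requirement of SCON holds whenever every class contains both a coalition with $z$ and a coalition without $z$;
\item \emph{discrete continuity} (DCONT) if no upgrade reverses a strict comparison into the opposite strict comparison;
\item \emph{monotonicity} (MON) if, whenever $xR_\succsim y$, an upgrade of a coalition containing $x$ but not $y$ makes $x$ strictly better than $y$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:borda}
\begin{enumerate}
\item[(i)] An SRS satisfies NT and ESCON if and only if, for each $l$, it agrees on rankings with $l$ classes with a CP scoring rule on $\G([l])$. It also satisfies TA if and only if these rules can be chosen to be Banzhaf-type rules.
\item[(ii)] An SRS satisfies NT, ESCON, DCONT and MON if and only if it is the Borda rule.
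\end{enumerate}
\end{theorem}

\begin{proof}
(i) ESCON applies to a surjective $v\in\G([l])$ exactly when $v^{-z}$ and $v^{+z}$ are both surjective. So the ``if'' parts follow from Proposition~\ref{prop:if}.

Conversely, let $R$ satisfy NT and ESCON. For any $v\in\G([l])$ on $X$, take a new individual $p$ and a set $Y$ of $l-1$ further new individuals. For $S\subseteq X$ and $U\subseteq Y$, put
\[
\tilde v(S\cup U)=v(S),\qquad\tilde v(S\cup U\cup\{p\})=|U|+1 .
\]
The game $\tilde v$ is always surjective. Let $R^l_v$ be the restriction of $R_{\tilde v}$ to $X$. By NT, this does not depend on the choice of $p$ and $Y$, and $R^l$ is neutral. The construction commutes with splitting by any $z\in X$, so ESCON for $R$ gives SCON for $R^l$. Also, $R^l$ satisfies TA if $R$ does.

Suppose that $v$ is surjective. Then so are both halves of the split of $\tilde v$ by $p$. In $\tilde v^{+p}$, all members of $X$ are tied by NT. The game $\tilde v^{-p}$ is $v$ with null individuals added, and ESCON allows us to remove these one at a time. Hence $R^l_v=R_v$. Now apply Theorem~\ref{thm:rep} to $R^l$.

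(ii) The difference between the Borda scores of $x$ and $y$ is the integer
\begin{equation}
\label{eq:borda}
\sum_{T\subseteq X\setminus\{x,y\}}\bigl(v(T+x)-v(T+y)\bigr).
\end{equation}
So the Borda rule satisfies NT and ESCON by (i). An upgrade changes \eqref{eq:borda} by at most one, and it adds one if the coalition contains $x$ but not $y$. This gives DCONT and MON.

Conversely, the case $l=1$ follows from NT. Fix $l\ge2$, and let $(G,\tau,w)$ represent $R^l$. Take a square $q=(a,b,c,d)$ with $b<l$ and a number $k\in\{0,1\}$. Put
\[
\gamma=\tau^k\bigl(w(a,b+1,c,d)-w(a,b,c,d)\bigr).
\]
Any $g\in G$ can be written as $\tau^kw(q)+\sum_j\tau^{k_j}w(q_j)$. We may include all $l$ constant squares among the $q_j$, since they have weight zero. Lemma~\ref{lem:realize} then gives a game $V$ with $D_V(x,y)=\tau g$ in which $q$ is the square of a context $T$ of size $k+1$. Every value in $[l]$ occurs at some other context. So $V$ is a ranking with $l$ classes, and $T+x$ can be upgraded. The upgrade changes $D_V(x,y)$ from $\tau g$ to $\tau(g+\gamma)$.

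With $g=0$, MON gives $\gamma>0$. If there were $h$ with $0<h<\gamma$, the choice $g=-h$ would violate DCONT. Hence $\gamma$ is the least positive element $e$ of $G$, whatever $q$ and $k$ are. It follows that $\tau e=e$. Since $w(a,c,c,d)=0$, it also follows that $w(a,b,c,d)=(b-c)e$. Thus $D_v(x,y)$ is $e$ times \eqref{eq:borda}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:borda} explains the link with the Banzhaf value found by \citet{SMR2026}. In our model, every neutral and transitive SRS satisfying ESCON has the Banzhaf form for each number of classes. The role of DCONT and MON is to select $\tau=\mathrm{id}$ and $u(a,b)=b-a$. Part~(ii) uses neither repeated coalitions, nor independence of perfunctory participation, nor closeness to unanimity. It does use MON and a variable society, so it is a counterpart of their characterization rather than a formal generalization.

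Theorem~\ref{thm:simple} implies that the ranking by the Shapley--Shubik index violates SCON. This ranking satisfies NT, DUM and DUAL, and it compares $x$ with $y$ by the sign of $\sum_T\delta_v(T)/\binom{m}{|T|}$, where $m=|X|-2$. In a game with tally $(\tau-\tau^2)[q^\circ]$, padded so that $m\ge4$, it strictly prefers $x$, whereas the Banzhaf ranking gives a tie.

Our proofs enlarge the society, and they use rankings with ties. A finite version of Theorem~\ref{thm:dictator} follows by compactness. For every $n$ there is an $N$ such that the axioms on societies of at most $N$ individuals force (a) or (b) on societies of at most $n$ individuals. Indeed, there are only finitely many neutral SRSs for each bound on the size, so K\"onig's lemma would otherwise produce a counterexample to the theorem. This argument gives no explicit value of $N$.

\section{Conclusion}
\label{sec:conclusion}

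With complete coalitional rankings and a variable society, neutrality and split consistency force a scoring representation, and triple-acyclicity forces the Banzhaf form. If the SRS is also faithful, then on strictly monotonic rankings it is dictated by the singletons or by their complements. The restricted consistency of the Borda rule is therefore unavoidable in a precise sense: every neutral, faithful and transitive SRS that uses intermediate coalitions on monotonic linear orders violates split consistency.

Two questions remain open. One is the smallest society in which the dictatorship is forced. The other is whether Theorems~\ref{thm:majority} and~\ref{thm:dictator} survive when the SRS is defined on linear orders only.

\end{document}
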